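# Online Distance Metric Learning with Cost Linear in the Dimension: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a Mahalanobis metric can be learned at a cost comparable to that of a linear classifier. We give a randomized online algorithm for the pairwise hinge loss that never forms a $d\times d$ matrix and never projects onto the semidefinite cone. Take any sequence, fixed in advance, of $T$ pairs of points of norm at most $R$. The expected loss of the algorithm is at most $1+2\epsilon$ times the loss of any metric $M$, plus $O(\epsilon T+R^2\operatorname{tr}(M)\ln(T/\epsilon)/\epsilon)$. Its memory and its work per pair are $O(d\,\epsilon^{-5}\ln^7(T/\epsilon))$, whatever the trace or rank of $M$. For i.i.d. data this gives a one-pass learner. Its sample complexity is optimal up to a logarithm, for a fixed margin and a trace bound $\eta$ with $2\le R^2\eta\le d$. We also derive a mistake bound for separable sequences and an extension to triplet losses.

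## 1 Introduction

Distance metric learning looks for a positive semidefinite matrix under which points of the same class are close and points of different classes are far apart (see the survey [2]). The matrix has $d^2$ entries, so high dimensional data raise both a statistical and a computational question. Jin, Wang and Zhou [11] addressed both. They proved that a regularized metric with a trace constraint generalizes at a rate independent of $d$, and they proposed an online algorithm with a cheap substitute for the projection onto the semidefinite cone. The statistical analysis has since been sharpened [5, 12, 18]. This work concerns the computation.

The standard online algorithms with guarantees on arbitrary data store either a $d\times d$ matrix or the past pairs. Projected gradient methods [11, 14] have bounds that scale with $R^4|M|_F^2$, where $M$ is the competing metric. Matrix exponentiated gradient methods [10, 17, 19] have bounds that scale with $R^2\operatorname{tr}(M)$. Their sketched versions [1, 6] avoid eigendecompositions but keep the sum of all past gradients. Low rank updates [15] and dual random projection [13] are cheaper, but have no regret bound against the best metric.

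Linear memory has recently been achieved for online PCA. Garber [8] asked whether gradient ascent on a single vector minimizes regret for that problem. Oja's algorithm can fail [20], but a randomized step size is nearly optimal [21]. The payoff in PCA is linear in the matrix, whereas the slope of the hinge loss depends on the learner's own random prediction. Online gradient boosting [3] reduces smooth convex losses to linear ones, but needs a number of learners polynomial in the range of the predictions. Here that range is of order $R^2\operatorname{tr}(M)$, which is not small. For standardized features $R^2$ is of order $d$, so a metric with even one unit eigenvalue has $R^2\operatorname{tr}(M)$ of order at least $d$. A linear cost is therefore useful only if it does not grow with the trace.

In this paper, we present such an algorithm. For a fixed accuracy, on bounded sequences chosen in advance, and up to logarithmic factors, it (a) matches in expectation the trace dependence of matrix exponentiated gradient, and (b) uses $O(d)$ memory and $O(d)$ work per pair. To our knowledge, no earlier algorithm has both properties. Consider again standardized features and a rank-one metric of unit trace, and ignore logarithms. The guarantees of [11, 14] require $d^2$ pairs and $d^2$ memory. Matrix exponentiated gradient requires $d$ pairs and $d^2$ memory. Our algorithm requires $d$ pairs and $d$ memory.

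The algorithm is a cascade of online least squares regressors, each trained on a rescaled copy of the predictions of the previous one. Three ideas are borrowed. The energy inequality for least mean squares is classical in adaptive filtering [9]. The use of complex powers to bound a noncommutative product from below is due to Sutter, Berta and Tomamichel [16]. Ordering the learners so that each is reweighted only by its predecessors comes from online boosting [3, 4]. The new ingredient is the cascade together with Theorem 3, which shows that its depth need not depend on the trace.

## 2 Distance Metric Learning with a Trace Constraint

Examples are points $x\in\mathbb R^d$ with $|x|_2\le R$, each with a class label. A metric is a matrix $A\succeq0$, and $|x-x'|_A^2=(x-x')^\top A(x-x')$. A pair $(x_t,x_t')$ has label $y_t=1$ if the classes agree and $y_t=-1$ otherwise. As in [11], we use the hinge loss, with margin $b\in(0,1]$. As a function of the squared distance $a$, it is

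$$\ell_t(a)=\max\big(0,\,b-y_t(1-a)\big)=\max\big(0,\,y_t(a-c_t)\big),\qquad c_t=1-y_tb\in[0,2].\tag{1}$$

An online algorithm chooses $A_t\succeq0$ before it receives pair $t$. We write

$$\widehat L_n=\sum_{t=1}^n\ell_t\big(|x_t-x_t'|_{A_t}^2\big),\qquad L_n(M)=\sum_{t=1}^n\ell_t\big(|x_t-x_t'|_M^2\big).$$

Given a horizon $T$ and an accuracy $\epsilon\in(0,1/4]$, our goal is to guarantee, for all $n\le T$ and all $M\succeq0$,

$$\mathbb E\,\widehat L_n\le(1+2\epsilon)L_n(M)+6\epsilon n+\frac{400R^2\operatorname{tr}(M)\ln(T/\epsilon)}{\epsilon}.\tag{2}$$

We use the following conventions.

- The pairs and their labels are arbitrary, but independent of the random numbers of the algorithm.
- The trace measures the complexity of the competitor $M$. The learned metrics need only be positive semidefinite.
- Memory is counted in real numbers. Arithmetic operations, elementary functions and random draws have unit cost.

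## 3 Generalization Error

Let $I(A)$ be the expected loss of $A$ on two independent examples from an unknown distribution, and let $I_\eta^*=\min\{I(M):M\succeq0,\ \operatorname{tr}(M)\le\eta\}$. We first derive the generalization error implied by (2). We then show that no learner can do much better.

### 3.1 Generalization Error Bound for Given Regret

We use the standard online-to-batch conversion [7]. Split $2T$ i.i.d. examples into $T$ disjoint pairs, run the algorithm, and return $\widehat A=A_t$ for a uniformly random $t$.

**Theorem 1.** *If the online algorithm satisfies (2), then for every $\eta\ge0$,*

$$\mathbb E\,I(\widehat A)-I_\eta^*\le10\epsilon+\frac{400R^2\eta\ln(T/\epsilon)}{\epsilon T}.$$

*Proof.* Since $A_t$ is independent of pair $t$, we have $\mathbb E I(\widehat A)=\mathbb E\widehat L_T/T$. Apply (2) conditionally on the sample, with $M$ attaining $I_\eta^*$. Then use $\mathbb EL_T(M)=TI^*_\eta$ and $I^*_\eta\le I(0)\le2$. □

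### 3.2 Lower Bound for the Generalization Error

**Theorem 2.** *Suppose $k=\min(d,n,\lfloor R^2\eta/2\rfloor)\ge1$. For every learner that maps $n$ labeled examples to a metric $\widehat A$, there is a distribution with two classes such that*

$$\mathbb E\,I(\widehat A)-I_\eta^*\ge\frac b{16}\sqrt{\frac kn}.$$

*Proof.* We use Assouad's method. Let $\delta=\frac14\sqrt{k/n}$ and draw $\zeta\in\{\pm1\}^k$ uniformly. Put mass $1/2$ at the origin, in class 1. Put mass $1/(2k)$ at each point $Re_i$, $i\le k$, where class 1 has probability $1/2+\delta\zeta_i$.

Suppose the labels at two locations agree with probability $p$. The conditional loss equals $b+(2p-1)(a-1)$ for $a\in[1-b,1+b]$, and increases as $a$ moves away from this interval. It is thus minimized at $1-b$ if $p>1/2$ and at $1+b$ if $p<1/2$. A value of $a$ on the wrong side of 1 costs at least $b|2p-1|$ more.

We have $p=1/2+\delta\zeta_i$ for $(0,Re_i)$, and $p=1/2+2\delta^2\zeta_i\zeta_j$ for $(Re_i,Re_j)$. Let $\chi$ be the indicator vector of $\{i:\zeta_i=-1\}$, and define $M$ on the first $k$ coordinates by

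$$R^2M=\tfrac{1-b}2\big(\mathrm{Id}+\mathbf 1\mathbf 1^\top\big)+2b\,\chi\chi^\top.$$

This metric is optimal for every pair of distinct locations, and $\operatorname{tr}(M)\le2k/R^2\le\eta$.

Flipping $\zeta_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $8n\delta^2/k=1/2$. By Pinsker's inequality, $|Re_i|^2_{\widehat A}$ is on the wrong side of 1 with probability at least $1/4$. The unordered pair $\{0,Re_i\}$ has probability $1/(2k)$. The excess loss, averaged over $\zeta$, is therefore at least $k\cdot\frac1{2k}\cdot\frac14\cdot2\delta b=\delta b/4$. □

**Remark.** Let $2\le R^2\eta\le d$. By Theorem 1, $O(R^2\eta\,\epsilon^{-2}\ln(R^2\eta/\epsilon))$ examples suffice for excess loss $\epsilon$. By Theorem 2, for $\epsilon<b/16$ every learner needs $\Omega(b^2R^2\eta\,\epsilon^{-2})$ examples, even if it uses all pairs and unlimited computation.

## 4 Algorithm

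In this section, we construct an algorithm that satisfies (2). Its parameters depend only on $T$ and $\epsilon$:

$$\Lambda=50\ln(T/\epsilon),\qquad m=16\Lambda/\epsilon,\qquad N=\lceil16\Lambda^2/\epsilon^2\rceil,\qquad K=\epsilon N,$$

$$\mathcal S=\Big\{1+\frac{\mathrm i\,l}{11K}:\ l\in\mathbb Z,\ |l|\le\lceil22K\ln(7K)\rceil\Big\},\qquad\sigma^2=\frac1{2NT|\mathcal S|}.$$

By a *Gaussian* we mean a centered, circularly symmetric complex Gaussian variable $\xi$ with $\mathbb E|\xi|^2=\sigma^2$.

### 4.1 Cascades of Least Squares Regressors

To cover triplets later, we allow several vectors in a round. Round $t$ brings vectors $u_e\in\mathbb R^d$, $e\in E_t$, with $\sum_{e\in E_t}|u_e|^2\le1$. There are at most $T$ vectors in all. For the loss (1), round $t$ brings only $u_t=(x_t-x_t')/(2R)$.

Each vector carries real *slopes* $\theta_{j,e}$ and *step sizes* $q_{j,e}$, for $j=1,\dots,N$. We call these arrays *admissible* if

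$$0=q_{0,e}<q_{1,e}\le\dots\le q_{N,e}\le1,\qquad|\theta_{j,e}|\le q_{j,e}.$$

For $s\in\mathbb C$, let $\gamma_{j,e}(s)=(1-\epsilon\theta_{j,e}/q_{j,e})^{s/2}$.

A *cascade* of depth $k$ and exponent $s$ stores $w_1,\dots,w_k\in\mathbb C^d$, whose initial entries are independent Gaussians. In round $t$ all layers are updated simultaneously by

$$w_j\leftarrow w_j+\sum_{e\in E_t}\Big(q_{j-1,e}\,\gamma_{j-1,e}(s)\,u_e^\top w_{j-1}-q_{j,e}\,u_e^\top w_j+\sqrt{q_{j,e}-q_{j-1,e}}\;\xi_{j,e}\Big)u_e.\tag{3}$$

Here the $\xi_{j,e}$ are fresh Gaussians, and the first term is absent for $j=1$. When all step sizes are 1, layer $j\ge2$ takes a least mean squares step toward the target $\gamma_{j-1,e}(s)\,u_e^\top w_{j-1}$. For $s\in\mathcal S$, a positive slope shrinks this target and a negative slope stretches it.

For fixed arrays, let $w_j^{(s)}$ be layer $j$ of a cascade with exponent $s$, at the start of the round that contains $e$. Define

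$$a_{j,e}=\sum_{s\in\mathcal S}\mathbb E\,\big|u_e^\top w_j^{(s)}\big|^2.\tag{4}$$

This number depends on the arrays only through the slopes of layers $i<j$ and the step sizes of layers $i\le j$. The next theorem compares it with the distances under an arbitrary metric.

**Theorem 3.** *Fix admissible arrays. Let $B\succeq0$ have trace $\tau\le T$, and let $a_e^*=u_e^\top Bu_e$. Then*

$$\sum_{j=1}^N\sum_e\theta_{j,e}\,a_{j,e}\le\sum_{j=1}^N\sum_e\big(\theta_{j,e}+\epsilon|\theta_{j,e}|\big)a_e^*+\frac\Lambda\epsilon\Big(N\tau+\sum_eq_{N,e}\,a_e^*\Big)+\frac1\epsilon.\tag{5}$$

The proof, in Appendix B, follows the energy of the signal through the layers. Regression never adds energy, and the rescalings remove an amount proportional to the left side of (5). A linear function $u\mapsto u^\top v$ passes through the regressors unchanged, and its first-order amplification at $s=0$ is measured by the slopes of $vv^\top$. The next lemma converts this first-order information into exponential amplification at some $s\in\mathcal S$. It is a discretized scalar form of the interpolation argument in [16], and is proved in Appendix A.

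**Lemma 1.** *Let $f$ be entire, with $|f(s)|\le e^{K|\operatorname{Re}s|}$, $f(0)=1$ and $f'(0)=\mu\in\mathbb R$. Then $\max_{s\in\mathcal S}|f(s)|^2\ge e^{2\mu}/6$.*

### 4.2 Online Learning Algorithm and Regret Bound

Theorem 3 concerns fixed arrays, but the slopes must react to the predictions. We therefore run $N$ independent *banks* of cascades, and compute the slopes of layer $k$ from banks $1,\dots,k$ only. A cascade of depth $k$ does not use the slopes of layer $k$, so no bank affects its own coefficients. The slopes are derivatives of the smoothed hinge

$$\Psi_y(D)=m\ln\big(1+e^{yD/m}/T\big).$$

**Algorithm 1** Cascade Algorithm for Online Distance Metric Learning

1. INPUT: $T,\epsilon,R,b$.
2. For $k=1,\dots,N$, create bank $k$. It holds one cascade of depth $k$ for each $s\in\mathcal S$. All cascades use independent Gaussians.
3. For $t=1,\dots,T$:
   - (a) Let $v_k$ be the sum of the last layers $w_k$ of the cascades in bank $k$. The current metric is
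   $$A_t=\frac1{4R^2N}\sum_{k=1}^N\operatorname{Re}(v_kv_k^*).$$
   - (b) Receive $(x_t,x_t')$ and $y_t$. Compute $X_k=|u_t^\top v_k|^2$.
   - (c) Set $D_0=0$ and $D_k=D_{k-1}+X_k-c_t$. Set $\theta_{k,t}=\Psi_{y_t}'(D_k)$ for $k=0,\dots,N$.
   - (d) For $k\ge1$, set $q_{k,t}=1$ if $y_t=1$, and $q_{k,t}=\min\big(1,\,2\max_{0\le i<k}|\theta_{i,t}|\big)$ if $y_t=-1$.
   - (e) Update every cascade by (3).

The metric $A_t$ is kept in factored form, and $|x_t-x_t'|^2_{A_t}=\frac1N\sum_kX_k$. In step (d), a dissimilar pair enters the cascade gradually. This keeps the term $q_{N,e}a_e^*$ in (5) under control when the competitor places the two points very far apart.

**Theorem 4.** *Let $\epsilon\in(0,1/4]$. Run Algorithm 1 on any fixed sequence of $n\le T$ labeled pairs of points of norm at most $R$. Then (2) holds for every $M\succeq0$. Each $A_t$ is positive semidefinite of rank at most $2N$. The memory and the work per pair are $O(d\,\epsilon^{-5}\ln^7(T/\epsilon))$.*

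The proof is in Appendix C. After initialization, the factor $d$ in the work can be replaced by the number of nonzero entries of $x_t-x_t'$.

**Remark.** Suppose $R^2\eta\ge2$ and $\epsilon=R\sqrt{\eta\ln T/T}\in(0,1/4]$. Since $L_T(0)\le2T$, the expected regret against metrics of trace at most $\eta$ is $O(R\sqrt{\eta T\ln T})$. For $R^2\eta\le d$, Theorem 2 and the online-to-batch conversion give the lower bound $\Omega(bR\sqrt{\eta T})$. With this tuning the cost per pair is $d\,(T/(R^2\eta))^{5/2}$, up to logarithms.

A learner of low rank cannot dispense with randomization, or with a sequence fixed in advance.

**Proposition 1.** *Suppose every $A_t$ has rank at most $r<d$, and pair $t$ may depend on $A_t$. Then the learner can be made to lose $1+b$ in every round, while a metric with $R^2\operatorname{tr}(M)\le2(r+1)$ has zero loss.*

*Proof.* Fix a subspace $V$ of dimension $r+1$. Take $x_t\in V\cap\ker A_t$ of norm $R$, with $x_t'=0$ and $y_t=-1$. Let $M$ be $(1+b)/R^2$ times the projection onto $V$. □

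## 5 Extensions

Both results of this section are proved in Appendix D.

### 5.1 Mistake Bound for Separable Sequences

A metric predicts $y_t=1$ when the squared distance is below 1, and $y_t=-1$ otherwise. On separable data, a majority vote removes the term $\epsilon n$ from the bound.

**Theorem 5.** *Let $T\ge2$. There is a randomized online predictor, a majority vote of $O(\ln T)$ metrics, with memory and work per pair $O(d\,b^{-5}\ln^8(T/b))$ and the following guarantee. On every fixed sequence of $T$ pairs of points of norm at most $R$, and for every $M\succeq0$ with $L_T(M)=0$, its expected number of mistakes is*

$$O\big(1+R^2\operatorname{tr}(M)\,b^{-2}\ln(T/b)\big).$$

### 5.2 Triplets and Other Convex Losses

Suppose each round brings $\nu$ pairs of points of norm at most $R$, and a convex loss $\phi_t$ of their $\nu$ squared distances, with subgradients in $[-1,1]^\nu$. The triplet loss $\max(0,b+a_1-a_2)$ is an example. Write $\phi_t[A]$ for the loss under the metric $A$.

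**Theorem 6.** *Let $\epsilon\in(0,1/4]$. There is a randomized online algorithm with memory and work per pair $O(d\,\epsilon^{-7}\ln^7(T/\epsilon))$ and the following guarantee. For every fixed sequence of at most $T/\nu$ such rounds, and every $M\succeq0$ with $4\nu R^2\operatorname{tr}(M)\le T$,*

$$\mathbb E\sum_t\big(\phi_t[A_t]-\phi_t[M]\big)\le3\epsilon\sum_{\text{all pairs}}|x-x'|_M^2+\frac{400\nu R^2\operatorname{tr}(M)\ln(T/\epsilon)}\epsilon+\epsilon.$$

## 6 Conclusion

We have shown that, on bounded sequences fixed in advance, a Mahalanobis metric can be learned online with memory and work per pair linear in the dimension. The trace of the competing metric determines how many pairs are needed, but not what each pair costs. The guarantees hold in expectation. The constants and the factor $\epsilon^{-5}\ln^7(T/\epsilon)$ are large, and we do not claim that the algorithm is practical in its present form. The best possible dependence of the cost on $\epsilon$ remains open.

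## Appendix A: Proof of Lemma 1

*Proof.* Note that $K\ge1$. Let $\varphi(s)=\exp(1-\cos(s/2))$ and $F=f\varphi$. Then $\varphi(0)=1$, $\varphi'(0)=0$, and

$$|\varphi(\alpha+\mathrm i\omega)|=\exp\big(1-\cos(\alpha/2)\cosh(\omega/2)\big).$$

So $F$ is bounded on the strip $0\le\alpha\le2$ and tends to 0 there as $|\omega|\to\infty$. By Hadamard's three lines theorem, $\rho(\alpha)=\ln\sup_\omega|F(\alpha+\mathrm i\omega)|$ is convex on $[0,2]$. We have $\rho(0)=0$ and $\rho(2)\le2K+1/2$.

As $\alpha\downarrow0$, we have $\rho(\alpha)\ge\ln|F(\alpha)|=\mu\alpha+o(\alpha)$. Convexity gives $\rho(1)\ge\mu$, and the growth bound on the real axis gives $\mu\ge-K$. Using convexity again, for $|\alpha-1|\le1/(4K)$,

$$\rho(\alpha)\le\rho(1)+\frac{3K+1/2}{4K}\le\rho(1)+1.$$

Cauchy's estimate now gives $|F'|\le4eK\,e^{\rho(1)}\le11Ke^{\rho(1)}$ on the line $\operatorname{Re}s=1$.

The maximum of $|F|$ on this line is attained at some $1+\mathrm i\omega_0$. There $-K\le K+1-\cos(1/2)\cosh(\omega_0/2)$, which implies $|\omega_0|\le2\ln(7K)$. Hence some $s\in\mathcal S$ lies within $1/(22K)$ of this point, and $|F(s)|\ge e^{\rho(1)}/2\ge e^\mu/2$. The lemma follows because $|\varphi(s)|^2\le e^{2-2\cos(1/2)}<3/2$. □

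## Appendix B: Proof of Theorem 3

*Proof.* Components of the $w_j$ orthogonal to all the $u_e$ do not affect (4). We may thus restrict to the span of the $u_e$ and compress $B$ to it, which preserves $a_e^*$ and does not increase the trace. So assume $d\le T$, and consider a cascade of depth $N$.

**Step 1: each layer is a contraction.** With $w_j$ taken at the start of the round containing $e$, define the prediction, the rescaled prediction and the target by

$$p_{j,e}=\sqrt{q_{j,e}}\;u_e^\top w_j,\qquad h_{j,e}=\gamma_{j,e}(s)\,p_{j,e},\qquad r_{j,e}=\frac{\sqrt{q_{j-1,e}}\;h_{j-1,e}+\sqrt{q_{j,e}-q_{j-1,e}}\;\xi_{j,e}}{\sqrt{q_{j,e}}},$$

where $h_{0,e}=0$. By the Cauchy–Schwarz inequality, $|r_{j,e}|^2\le|h_{j-1,e}|^2+|\xi_{j,e}|^2$.

Fix $j$ and $t$, and let $U$ have columns $\sqrt{q_{j,e}}\,u_e$, $e\in E_t$. Its operator norm is at most 1. The update (3) reads $w\leftarrow w+U(r-p)$ with $p=U^\top w$, and

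$$|w+U(r-p)|^2\le|w|^2+2\operatorname{Re}\langle p,r-p\rangle+|r-p|^2=|w|^2+|r|^2-|p|^2.$$

Let $p_j,h_j,\xi_j$ be the vectors indexed by all $e$. Summing over the rounds gives

$$|w_j^{\rm end}|^2+|p_j|^2\le|w_j^{\rm start}|^2+|\xi_j|^2+|h_{j-1}|^2.\tag{6}$$

Thus $C_j:(w_j^{\rm start},\xi_j,h_{j-1})\mapsto(w_j^{\rm end},p_j)$ is a linear contraction, and it does not depend on $s$. Let $\Gamma_j(s)$ be the diagonal map $p_j\mapsto h_j$, and extend both maps by the identity on the other coordinates. The whole run is the linear map

$$\Phi(s)=\Gamma_N(s)C_N\cdots\Gamma_1(s)C_1,$$

from the input $z=(w_j^{\rm start},\xi_j)_{j\le N}$ to the output $(w_1^{\rm end},\dots,w_N^{\rm end},h_N)$. Since $|\ln(1-\delta)|\le2|\delta|$ for $|\delta|\le1/2$, we have $\|\Gamma_j(s)\|\le e^{\epsilon|\operatorname{Re}s|}$ in operator norm. Hence $\|\Phi(s)\|\le e^{K|\operatorname{Re}s|}$.

**Step 2: the energy balance.** For $\operatorname{Re}s=1$ we have $|h_{j,e}|^2=|p_{j,e}|^2-\epsilon\theta_{j,e}|u_e^\top w_j|^2$. Summing (6) over $j$ gives

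$$\epsilon\sum_{j,e}\theta_{j,e}|u_e^\top w_j|^2\le|z|^2-|\Phi(s)z|^2.$$

The input consists of at most $2NT$ independent Gaussians. So $\mathbb E|z|^2\le1/|\mathcal S|$, and $\mathbb E|\Phi(s)z|^2=\sigma^2|\Phi(s)|_F^2\ge\sigma^2\|\Phi(s)\|^2$. Taking expectations and summing over $s\in\mathcal S$,

$$\epsilon\sum_{j,e}\theta_{j,e}a_{j,e}\le1-\sigma^2\max_{s\in\mathcal S}\|\Phi(s)\|^2.\tag{7}$$

This proves (5) when $B=0$. Assume from now on that $B\ne0$.

**Step 3: the competitor forces amplification.** For $v\in\mathbb R^d$, let $z_v$ be the input with $w_j^{\rm start}=v$ and $\xi_{j,e}=\sqrt{q_{j,e}-q_{j-1,e}}\,u_e^\top v$. At $s=0$, induction over layers and rounds shows that every $w_j$ stays equal to $v$ and that

$$r_{j,e}=p_{j,e}=h_{j,e}=\sqrt{q_{j,e}}\;u_e^\top v.$$

So (6) is an equality, and all the vectors $z_v^j=C_j\cdots C_1z_v$ have squared norm $N|v|^2+\sum_eq_{N,e}(u_e^\top v)^2$.

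If a contraction $C$ satisfies $|Cz|=|z|$, then $C^*Cz=z$. Apply this to $C=C_N\cdots C_{j+1}$ and $z_v^j$. With the inner product linear in its second argument, the product rule gives

$$\langle\Phi(0)z_v,\Phi'(0)z_v\rangle=\sum_j\langle z_v^j,\Gamma_j'(0)z_v^j\rangle=\frac12\sum_{j,e}q_{j,e}\ln\Big(1-\frac{\epsilon\theta_{j,e}}{q_{j,e}}\Big)(u_e^\top v)^2.$$

Write $B$ as a finite sum $\sum_vvv^\top$, and put

$$W=N\tau+\sum_eq_{N,e}a_e^*,\qquad G=\sum_{j,e}q_{j,e}\ln\Big(1-\frac{\epsilon\theta_{j,e}}{q_{j,e}}\Big)a_e^*,\qquad f(s)=\frac1W\sum_v\langle\Phi(0)z_v,\Phi(s)z_v\rangle.$$

Then $f$ is entire, $|f(s)|\le\|\Phi(s)\|$, $f(0)=1$ and $f'(0)=G/(2W)$. By Lemma 1 and the inequality $e^x\ge x$,

$$\sigma^2\max_{s\in\mathcal S}\|\Phi(s)\|^2\ge\frac{\sigma^2}6e^{G/W}=W\exp\Big(\frac GW-\ln\frac{6W}{\sigma^2}\Big)\ge G-W\ln\frac{6W}{\sigma^2}.\tag{8}$$

**Step 4: the constants.** We have $W\le(N+T)\tau\le2NT^2$. Also $\Lambda\ge69$, $N\le17\Lambda^2/\epsilon^2$, and $|\mathcal S|\le44K\ln(7K)+3\le N^2$. Therefore

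$$\ln\frac{6W}{\sigma^2}\le\ln(24N^4T^3)\le15+8\ln\Lambda+\frac{8\Lambda}{50}\le\Lambda.$$

Finally, $-\ln(1-\delta)\le\delta+\delta^2$ for $|\delta|\le1/2$, and $|\theta_{j,e}|\le q_{j,e}$. Hence $-G\le\epsilon\sum_{j,e}(\theta_{j,e}+\epsilon|\theta_{j,e}|)a_e^*$. Substituting (8) into (7) and dividing by $\epsilon$ proves (5). □

## Appendix C: Proof of Theorem 4

*Proof.* Each $\operatorname{Re}(v_kv_k^*)$ is positive semidefinite of rank at most 2. The algorithm stores $|\mathcal S|N(N+1)/2=O(\Lambda^7/\epsilon^5)$ vectors. In each round, each vector takes part in one inner product with $u_t$ and receives one multiple of $u_t$. This gives the claims on rank and cost. Below we omit the index $t$ when the round is fixed, and write $\Psi=\Psi_{y_t}$.

**Step 1: the arrays are admissible.** The slope $\theta_k$ has sign $y$, and $|\theta_k|=e^{yD_k/m}/(T+e^{yD_k/m})\in(0,1)$. This settles the case $y=1$. If $y=-1$, then $yD_k-yD_{k-1}=c-X_k\le2$, so

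$$|\theta_k|\le e^{2/m}|\theta_{k-1}|\le2|\theta_{k-1}|.\tag{9}$$

Hence $|\theta_k|\le q_k$. The step sizes are positive and nondecreasing by construction.

**Step 2: the predictions are exponential variables.** Let $\mathcal F_k$ be generated by the Gaussians of banks $1,\dots,k$ over *all* rounds. We claim that $D_{k,t}$ and $\theta_{k,t}$ are $\mathcal F_k$-measurable for every $t$. This is clear for $k=0$. Bank $k$ uses only the slopes of layers $i<k$ and the step sizes of layers $i\le k$, and by induction these are $\mathcal F_{k-1}$-measurable. So $u_t^\top v_k$ is a complex linear function of the Gaussians of bank $k$, with $\mathcal F_{k-1}$-measurable coefficients. The claim follows.

Let $a_{k,t}$ be the function (4) evaluated at the realized arrays. It is bounded and $\mathcal F_{k-1}$-measurable. The argument above shows that, given $\mathcal F_{k-1}$, the variable $X_{k,t}$ is exponential with mean $a_{k,t}$.

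**Step 3: from slopes to the hinge loss.** Let $X$ be exponential with mean $a$, and let $\psi$ have a bounded continuous derivative. Integration by parts gives $\mathbb E\psi(X)-\psi(0)=a\,\mathbb E\psi'(X)$. Applying this conditionally on $\mathcal F_{k-1}$,

$$\mathbb E\big[\Psi(D_k)-\Psi(D_{k-1}-c)\big]=\mathbb E[\theta_ka_k].$$

Since $0\le\Psi''\le1/(4m)$ and $c\le2$,

$$\Psi(D_{k-1}-c)-\Psi(D_{k-1})\le-c\,\theta_{k-1}+\frac1{2m}.$$

Add these two relations over $k$, and use $c(\theta_N-\theta_0)\le2$. This gives

$$\mathbb E\Psi(D_N)-\Psi(0)\le\mathbb E\sum_{k=1}^N\theta_k(a_k-c)+2+\frac N{2m}.$$

We have $\Psi(0)\le m$. Since $D_N=N(|x_t-x_t'|^2_{A_t}-c)$, we also have $\Psi(D_N)\ge N\ell_t(|x_t-x_t'|_{A_t}^2)-m\ln T$. From $\epsilon N\ge m\Lambda$ and $1+\ln T\le\Lambda/50$, we get $m(1+\ln T)+2+N/(2m)\le\epsilon N/2$. Hence

$$N\,\mathbb E\widehat L_n\le\mathbb E\sum_{t=1}^n\sum_{k=1}^N\theta_{k,t}(a_{k,t}-c_t)+\frac{\epsilon Nn}2.\tag{10}$$

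**Step 4: comparison with $M$.** Let $B=4R^2M$ and $\tau=\operatorname{tr}(B)$, so that $a_t^*=|x_t-x_t'|_M^2\le\tau$. Assume $n\ge1$, and first suppose $\tau\le T$. Theorem 3 holds for all admissible arrays, and so for the realized ones. Combining it with (10) and $1/\epsilon\le\epsilon N/2$,

$$N\,\mathbb E\widehat L_n\le\mathbb E\sum_{t=1}^nJ_t+\epsilon Nn+\frac{N\Lambda\tau}\epsilon,\tag{11}$$

where

$$J_t=\sum_{k=1}^N\big(\theta_k(a^*-c)+\epsilon|\theta_k|a^*\big)+\frac\Lambda\epsilon\,q_Na^*.$$

Suppose $y=1$ or $a^*\le4$. Then $a^*\le\ell_t(a^*)+4$. Using $\theta_k(a^*-c)\le\ell_t(a^*)$ and $\Lambda/\epsilon\le\epsilon N/4$,

$$J_t\le N\ell_t(a^*)+\tfrac54\epsilon Na^*\le(1+2\epsilon)N\ell_t(a^*)+5\epsilon N.$$

Suppose instead that $y=-1$ and $a^*>4$, and let $S=\sum_{k=1}^N|\theta_k|$. By (9), $|\theta_k|-|\theta_{k-1}|\le2|\theta_k|/m$. Since $|\theta_0|\le1/T$, it follows that $q_N\le2/T+4S/m$. With $m=16\Lambda/\epsilon$,

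$$J_t\le S\Big(c-\big(1-\epsilon-\tfrac14\big)a^*\Big)+\frac{2\Lambda a^*}{\epsilon T}\le\frac{2\Lambda\tau}{\epsilon T}.$$

Inserting both bounds into (11) and using $N\ge2$, we obtain

$$\mathbb E\widehat L_n\le(1+2\epsilon)L_n(M)+6\epsilon n+\frac{2\Lambda\tau}\epsilon,$$

which is (2).

If $\tau>T$, apply this bound to the zero metric instead. It gives $\mathbb E\widehat L_n\le4.5\,n\le2\Lambda\tau/\epsilon$, so (2) holds in this case too. □

## Appendix D: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* We use online boosting in the manner of [4]. Set $\epsilon=b/42$. A mistake costs hinge loss at least $b$. So by (2), on any fixed subsequence of length $n$, Algorithm 1 makes at most $n/7+Q$ mistakes in expectation, where $Q=400R^2\operatorname{tr}(M)\ln(T/\epsilon)/(\epsilon b)$.

Run $P=4\lceil\log_2T\rceil$ independent copies and predict by majority. In each round, let $\beta_k\in\{0,1\}$ indicate that copy $k$ is wrong, and set $H_0=0$ and $H_k=H_{k-1}+3\beta_k-1$. Using a fresh coin, feed the pair to copy $k$ with probability $\pi(H_{k-1})$, where $\pi(h)=\min(1,2^h/T)$.

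The subsequence fed to copy $k$ depends only on the earlier copies and the coins, so it is independent of the Gaussians of copy $k$. The current coin is independent of $\beta_k$ and $H_{k-1}$. Therefore

$$\sum_t\mathbb E\big[\pi(H_{k-1,t})(\beta_{k,t}-1/7)\big]\le Q.$$

Let $Z(h)=\sum_{i<h}\pi(i)$, with $i$ ranging over the integers, so that $Z(0)=1/T$. From $\pi(h+1)\le2\pi(h)$ we get

$$Z(H_k)-Z(H_{k-1})\le\tfrac72\,\pi(H_{k-1})(\beta_k-1/7).$$

Summing gives $\sum_t\mathbb EZ(H_{P,t})\le1+\frac72PQ$. If the majority is wrong, then $H_P\ge P/2$, and so $Z(H_P)\ge P/4$. Since $Z\ge0$, the expected number of mistakes is at most $1+14Q$. □

*Proof of Theorem 6.* Let $u_e=(x_e-x_e')/(2R\sqrt\nu)$, $B=4\nu R^2M$ and $\tau=\operatorname{tr}(B)$. Set all step sizes to 1. Replace each bank by $\lceil\epsilon^{-2}\rceil$ independent copies, and let $X_{k,e}$ be the average of $|u_e^\top v_k|^2$ over these copies. Let $A_t$ be the average of $\operatorname{Re}(v_kv_k^*)/(4\nu R^2)$ over all banks and copies. Choose, by a fixed measurable rule, a subgradient $(g_{k,e})_{e\in E_t}$ of $\phi_t$ at $(X_{k,e})_{e\in E_t}$, and set $\theta_{k,e}=(g_{k,e}+\epsilon)/2$. These arrays are admissible.

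As in Step 2 of Appendix C, given $\mathcal F_{k-1}$, the variable $X_{k,e}$ has mean $a_{k,e}$ and standard deviation at most $\epsilon a_{k,e}$. Since $|g_{k,e}|\le1$,

$$\mathbb E[g_{k,e}X_{k,e}]\le\mathbb E[(g_{k,e}+\epsilon)a_{k,e}]=2\,\mathbb E[\theta_{k,e}a_{k,e}].$$

By convexity, Theorem 3 and $2|\theta_{k,e}|\le5/4$,

$$N\,\mathbb E\sum_t\big(\phi_t[A_t]-\phi_t[M]\big)\le\mathbb E\sum_{k,e}g_{k,e}(X_{k,e}-a_e^*)\le\Big(\frac94\epsilon N+\frac{2\Lambda}\epsilon\Big)\sum_ea_e^*+\frac{2N\Lambda\tau}\epsilon+\frac2\epsilon.$$

Divide by $N$, and use $2\Lambda/\epsilon\le\epsilon N/2$ and $2/\epsilon\le\epsilon N$. □
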